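# SHARP BOUNDS FOR THE GAP VECTORS OF SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS WITHOUT SOLUTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, Schaible and Yao approximated the solutions $(\bar x,\bar y)$ of a system of two generalized equilibrium problems, and with them the gap vector $\bar x-\bar y$. We determine what remains true of the gap when the system need not have a solution. Along the alternating iteration, the gap is $o(\sqrt n)$. Suppose that each of the two problems is solvable by itself. Then the gap is $O(\log n)$. It is bounded if the data are also 3-cyclically monotone, and it converges strongly if they come from convex potentials, the smooth ones being defined on the whole space. Examples show that both growth bounds are optimal, the logarithmic one in infinite dimension, and that no finite order of cyclic monotonicity forces convergence. The positive results extend to finitely many mappings. In particular, each displacement vector in a sweep of cyclic projections converges strongly, even when there is no cycle. We also obtain positive and negative results for the anchored scheme of the authors named above.

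**Key Words and Phrases:** Systems of generalized equilibrium problems, gap vectors, inconsistent problems, cyclic monotonicity, cyclic projections, lower bounds.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40, 90C25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $i=1,2$, let $G_i:C\times C\to\mathbb R$ satisfy Condition A of Section 2, let $B_i:C\to H$ be $\nu_i$-inverse-strongly monotone, and let $0<\mu_i<2\nu_i$. Ceng, Ansari, Schaible and Yao [12] studied the problem of finding $(\bar x,\bar y)\in C\times C$ with

$$\begin{cases}G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$

Write $T^{G}_{\mu}$ for the resolvent of $G$, and put

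$$U_i=T^{G_i}_{\mu_i}(I-\mu_iB_i),\qquad \Gamma=U_1U_2,\qquad q(x)=x-U_2x .$$

Then (1.1) says that $\bar x=\Gamma\bar x$ and $\bar y=U_2\bar x$. We call $q(x)$ the *gap* at $x$. We study it along the *alternating iteration*

$$x_{n+1}=\Gamma x_n\tag{1.2}$$

and along the *anchored iteration*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big[\alpha_nu+(1-\alpha_n)\Gamma x_n\big].\tag{1.3}$$

Here $x_0,u\in C$, and we always assume $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$ and $\beta:=\sup\beta_n<1$.

Iteration (1.3) is the scheme of [12] applied to (1.1) alone. If $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and (1.1) has a solution, then $x_n\to\bar x$ and $q(x_n)\to\bar x-\bar y$ for some solution $(\bar x,\bar y)$ [12, Theorem 3.1]. Convergence of the gap is the part of this conclusion that might survive when there is no solution.

**Special Cases.** (1) The system is *separately solvable* if, for $i=1,2$, there is $p_i\in C$ with
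$$G_i(p_i,y)+\langle B_ip_i,y-p_i\rangle\ge0,\quad\forall y\in C.$$
This means $U_ip_i=p_i$. It does not imply that (1.1) is solvable.

(2) The data are *$k$-cyclically monotone* if, for $i=1,2$ and all $z_1,\dots,z_k\in C$, with $z_{k+1}=z_1$,
$$\sum_{j=1}^kG_i(z_j,z_{j+1})\le0\quad\text{and}\quad\sum_{j=1}^k\langle B_iz_j,z_j-z_{j+1}\rangle\ge0.$$
The second inequality also defines $k$-cyclic monotonicity of a single mapping. The standing assumptions give $k=2$.

(3) The data are *potential* if $G_i(x,y)=g_i(y)-g_i(x)$ and $B_i=\nabla f_i|_C$. Here $g_i:C\to\mathbb R$ is convex and lower semicontinuous, and $f_i:H\to\mathbb R$ is convex with $(1/\nu_i)$-Lipschitz gradient. Such data are $k$-cyclically monotone for every $k$.

(4) For $G_1=G_2=0$, (1.1) is the system of variational inequalities of Ceng, Wang and Yao [13].

Bauschke, Combettes and Reich [10] proved convergence of the gap for two resolvents whose composition has a fixed point. For two projections, Bauschke and Borwein [7] showed that no fixed point is needed. For three or more projections, Bauschke, Borwein and Lewis [8] obtained convergence of the individual displacements when a cycle exists.

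Without fixed points, much is known about the total displacement $x_n-\Gamma x_n$; see [4, 6, 11, 15]. Alwadani, Bauschke, Revalski and Wang [1] and Alwadani, Bauschke and Wang [2] used duality to define generalized gap vectors in the absence of cycles. To our knowledge, convergence of the individual displacements of cyclic projections has not been proved in that case. For anchored schemes, Leuştean and Pinto [16] estimated the individual displacements when there is a common fixed point.

Our results for (1.2) are as follows.

| Assumptions | The gap $q(x_n)$ | Sharpness |
|---|---|---|
| standing assumptions only | is $o(\sqrt n)$ | optimal in $\mathbb R^2$ (Theorem 3.3) |
| separately solvable | is $O(\log n)$ | optimal in infinite dimension (Theorem 3.4) |
| separately solvable, 3-cyclically monotone | is bounded | may diverge in $\mathbb R^2$, for any fixed order $k$ (Theorem 3.5) |
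| separately solvable, potential | converges strongly | separate solvability cannot simply be omitted (Remark 3.1) |

For (1.3), we prove boundedness for separately solvable systems, and convergence if the data are also potential, under a regularity condition on $\{\alpha_n\}$. Under the parameter conditions of [12] alone, logarithmic growth can occur.

## 2. Preliminaries

A mapping $B$ is *$\nu$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for all $x,y$ in its domain. For $\nu=1$ it is called *firmly nonexpansive*.

**Condition A.** For all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [14] *Let $G$ satisfy Condition A and let $\mu>0$. For each $x\in H$, exactly one $z=T^G_\mu x\in C$ satisfies $\mu G(z,y)\ge\langle x-z,y-z\rangle$ for all $y\in C$. The mapping $T_\mu^G$ is firmly nonexpansive.*

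**Lemma 2.2.** *Suppose that any two pairs $(x,y),(x',y')$ in a subset of $H\times H$ satisfy*
$$\langle(x-y)-(x'-y'),\,y-y'\rangle\ge0.$$
*Then the subset lies in the graph of a firmly nonexpansive mapping $T:H\to H$.*

This is the Kirszbraun–Valentine theorem [17], applied to the nonexpansive assignment $x\mapsto2y-x$.

**Lemma 2.3.** (cf. [18]) *Let $\omega>0$, $0\le\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $e_n,k_n\ge0$ and $e_{n+1}\le(1-\omega\alpha_n)e_n+\alpha_nk_n$ for large $n$, then $\limsup e_n\le\omega^{-1}\limsup k_n$.*

It is convenient to allow any number of factors. A *chain* consists of nonempty sets $C_0,\dots,C_{m-1},C_m=C_0$ in $H$ and mappings $V_i:C_{i-1}\to H$ such that $T_i=I-V_i$ maps $C_{i-1}$ into $C_i$ and, for some $\kappa\in(0,1]$,

$$\|T_ix-T_iy\|^2\le\|x-y\|^2-\kappa\|V_ix-V_iy\|^2,\quad\forall x,y\in C_{i-1}.\tag{2.1}$$

For $x\in C_0$, put $x^0=x$, $x^i=T_ix^{i-1}$ and $\Gamma x=x^m$. Define

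$$a_i(x)=x^{i-1}-x^i,\qquad a(x)=(a_i(x))_{i=1}^m\in H^m,\qquad Rx=x-\Gamma x=\sum_ia_i(x).$$

Adding the inequalities (2.1) gives

$$D(x,y):=\|x-y\|^2-\|\Gamma x-\Gamma y\|^2\ge\kappa\|a(x)-a(y)\|^2.\tag{2.2}$$

The chain is *balanced* if $\sum_iV_ip_i=0$ for some points $p_i\in C_{i-1}$. It is a *gradient chain* if $V_i=\nabla\varphi_i|_{C_{i-1}}$, where each $\varphi_i:H\to\mathbb R$ is convex with $\ell$-Lipschitz gradient and $0<\ell<2$. For a balanced gradient chain, adding the gradient inequalities at the points $p_i$ shows that $\sum\varphi_i$ is bounded below.

**Proposition 2.1.** *The mappings*
$$V_1=\mu_2B_2,\quad V_2=I-T^{G_2}_{\mu_2},\quad V_3=\mu_1B_1,\quad V_4=I-T^{G_1}_{\mu_1},$$
*with domains $C,H,C,H$, form a chain with $\Gamma=U_1U_2$ and $q=a_1+a_2$. Separate solvability makes it balanced. If the data are $k$-cyclically monotone, so is every $V_i$. Potential data give a gradient chain.*

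*Proof.* Inequality (2.1) holds with $\kappa=\min\{1,2\nu_1/\mu_1-1,2\nu_2/\mu_2-1\}$. If $U_2p=p$, then $V_1p+V_2(p-V_1p)=0$, and similarly for $U_1$. This gives balance.

Let $G$ be $k$-cyclically monotone, $z_j=T_\mu^Gx_j$ and $v_j=x_j-z_j$. By Lemma 2.1,
$$\sum_j\langle v_j,x_j-x_{j+1}\rangle\ge-\mu\sum_jG(z_j,z_{j+1})+\tfrac12\sum_j\|v_j-v_{j+1}\|^2\ge0.$$

Finally, for potential data, $I-T^{G_i}_{\mu_i}$ is the 1-Lipschitz gradient of the Moreau envelope of $\mu_ig_i$, where $g_i$ is extended by $+\infty$ outside $C$. □

The next two lemmas establish inequalities of the form

$$\eta\|a(x)-b\|^2\le K+\|x-c\|^2-\|\Gamma x-c\|^2,\quad\forall x\in C_0.\tag{2.3}$$

These replace the usual comparison with a solution. Note that (2.3) implies

$$\eta\|a(x)-b\|^2\le K+2\|x-c\|\,\|Rx\|.\tag{2.4}$$

**Lemma 2.4.** *For a balanced chain, put $b=(V_ip_i)_i$ and $\eta=\kappa/2$. For every $c\in H$, (2.3) holds with some $K\ge0$.*

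*Proof.* Put $c_0=c$ and $c_i=c_{i-1}-b_i$, so that $c_m=c$. Let $w_i=c_{i-1}-p_i$. Applying (2.1) to $x^{i-1}$ and $p_i$ gives
$$\|x^i-c_i+w_i\|^2\le\|x^{i-1}-c_{i-1}+w_i\|^2-\kappa\|a_i(x)-b_i\|^2.$$
Hence
$$\begin{aligned}\|x^i-c_i\|^2-\|x^{i-1}-c_{i-1}\|^2&\le2\langle w_i,a_i(x)-b_i\rangle-\kappa\|a_i(x)-b_i\|^2\\&\le\tfrac2\kappa\|w_i\|^2-\tfrac\kappa2\|a_i(x)-b_i\|^2.\end{aligned}$$
Now sum over $i$. □

For gradients, $K$ can be made arbitrarily small. The idea of defining $b$ by a dual inclusion comes from [1, 2].

**Lemma 2.5.** *Consider a gradient chain with $\sum\varphi_i$ bounded below, and put $\eta=1/\ell-1/2$. There is $b\in H^m$ such that, for every $K>0$, (2.3) holds with some $c\in H$.*

*Proof.* The facts from convex analysis used here are in [9]. For $a\in H^m$, define
$$\sigma a=\sum_ia_i,\qquad(\Lambda a)_i=\tfrac12a_i+\sum_{j<i}a_j,\qquad h(a)=\sum_i\varphi_i^*(a_i)-\tfrac14\|a\|^2.$$
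Then $\langle\Lambda a,a\rangle=\frac12\|\sigma a\|^2$. Each conjugate $\varphi_i^*$ is $(1/\ell)$-strongly convex, so $h$ is proper, lower semicontinuous and $\eta$-strongly convex.

Let $N=\ker\sigma$, with indicator function $\iota_N$. Since the $\varphi_i$ are finite and continuous,
$$\min_{a\in N}\sum_i\varphi_i^*(a_i)=-\inf\sum_i\varphi_i<\infty .$$
Thus $h+\iota_N$ is proper. The operator $\partial(h+\iota_N)+\Lambda$ is maximal monotone and strongly monotone, so it has a unique zero $b\in N$. This point minimizes $\psi=h+\langle\Lambda b,\cdot\rangle$ over $N$.

The function $v(r)=\inf\{\psi(a):\sigma a=r\}$ is convex and bounded below. It is lower semicontinuous because the sublevel sets of $\psi$ are weakly compact. Hence $v$ is the supremum of its continuous affine minorants. As $v(0)=\psi(b)$, for each $K>0$ there is $c\in H$ with
$$\psi(a)\ge\psi(b)-K/2+\langle c,\sigma a\rangle,\quad\forall a\in H^m.\tag{2.5}$$

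Now take $a=a(x)$. Since $x^{i-1}\in\partial\varphi_i^*(a_i)$, we have $(x,\dots,x)-\Lambda a\in\partial h(a)$. Strong convexity and $\sigma(b-a)=-Rx$ give
$$\begin{aligned}\psi(b)-\psi(a)&\ge\langle(x,\dots,x)+\Lambda(b-a),b-a\rangle+\tfrac\eta2\|b-a\|^2\\&=-\langle x,Rx\rangle+\tfrac12\|Rx\|^2+\tfrac\eta2\|b-a\|^2.\end{aligned}$$
Together with (2.5), this yields $\eta\|a-b\|^2\le K+2\langle x-c,Rx\rangle-\|Rx\|^2$, which is (2.3). □

The last lemma is a nonlinear counterpart of the Ritt property of products of orthogonal projections [3]. Its starting point is the angle-boundedness of 3-cyclically monotone mappings, for which see [5].

**Lemma 2.6.** *Let every $V_i$ in a chain be 3-cyclically monotone, and let $x_n=\Gamma^nx_0$. If $\|x_n-x_0\|^2\le Kn$ for all $n$, then $\|Rx_n\|=O(n^{-1/2})$.*

*Proof.* For $V=V_i$, write $[x,y]=\langle Vx-Vy,x-y\rangle\ge0$. By 3-cyclic monotonicity, both $\langle Vx-Vz,y-z\rangle$ and $\langle Vy-Vz,x-z\rangle$ are at least $-[x,y]$. Their sum is $[x,z]+[y,z]-[x,y]$. Therefore
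$$|\langle Vx-Vz,y-z\rangle|\le[x,y]+[x,z]+[y,z].$$
Also, (2.1) gives $\kappa[x,y]\le\|x-y\|^2-\|T_ix-T_iy\|^2$. For $x,y,z\in C_0$, we have
$$\begin{aligned}\langle Rx-Rz,y-z\rangle={}&\sum_i\langle a_i(x)-a_i(z),y^{i-1}-z^{i-1}\rangle\\&+\sum_{j<i}\langle a_i(x)-a_i(z),a_j(y)-a_j(z)\rangle.\end{aligned}$$
The last sum is at most $m\|a(x)-a(z)\|\,\|a(y)-a(z)\|$ in absolute value. With $M=(m+1)/\kappa$, these estimates and (2.2) give
$$|\langle Rx-Rz,y-z\rangle|\le M\big(D(x,y)+D(x,z)+D(y,z)\big).\tag{2.6}$$

Put $r_n=\|Rx_n\|$, which is nonincreasing. For integers $h\ge1$ and $t\ge0$, the second difference $\Delta_h(t)=x_{t+2h}-2x_{t+h}+x_t$ has the two representations
$$\Delta_h(t)=\sum_{j=0}^{2h-1}\pm(Rx_{t+j}-Rx_{t+h})=(x_t-x_{t+h})+(x_{t+2h}-x_{t+h}),$$
where the sign is $+$ exactly for $j<h$. Take their inner product and apply (2.6). This bounds $\|\Delta_h(t)\|^2$ by $M$ times a sum of $12h$ terms $D(x_{t+j},x_{t+l})$, with offsets $0\le j,l\le2h$ independent of $t$. Each term telescopes:
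$$\sum_{t\ge n}D(x_{t+j},x_{t+l})\le\|x_{n+j}-x_{n+l}\|^2\le4h^2r_n^2.$$
Consequently $\sum_{t\ge n}\|\Delta_h(t)\|^2\le48Mh^3r_n^2$.

Let $v_h(t)=(x_{t+h}-x_t)/h$, so that $v_{2h}-v_h=\Delta_h/(2h)$. If $L$ is a power of 2, summing over $h=1,2,4,\dots,L/2$ gives
$$\Big(\sum_{t\ge n}\|v_1(t)-v_L(t)\|^2\Big)^{1/2}\le9\sqrt{ML}\,r_n.$$
For $n\le t<2n$, we have $\|v_1(t)\|\ge r_{2n}$ and $\|v_L(t)\|\le\|x_L-x_0\|/L\le\sqrt{K/L}$. Hence
$$r_{2n}\le\sqrt{K/L}+9\sqrt{ML/n}\;r_n.$$

Fix a power of 2, say $Q$, with $9\sqrt{M/Q}\le\frac12$. For $n=2^j\ge Q$ and $L=n/Q$, we obtain
$$\sqrt{2n}\,r_{2n}\le\sqrt{2KQ}+\tfrac1{\sqrt2}\sqrt n\,r_n.$$
So $\sqrt n\,r_n$ is bounded along the powers of 2. Since $r_n$ is nonincreasing, it is bounded along all $n$. □

## 3. Main Results

We first prove the upper bounds and then show that they are sharp.

**Theorem 3.1.** *Consider a chain, and let $x_n=\Gamma^nx_0$ with $x_0\in C_0$.*

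(i) *We have $\sum_n\|a(x_{n+1})-a(x_n)\|^2<\infty$ and $\|a(x_n)\|=o(\sqrt n)$.*

(ii) *If the chain is balanced, then $\|a(x_n)\|=O(\log n)$.*

(iii) *If it is balanced and every $V_i$ is 3-cyclically monotone, then $\{a(x_n)\}$ is bounded.*

(iv) *If it is a gradient chain and $\sum\varphi_i$ is bounded below, then $\{a(x_n)\}$ converges strongly to a limit independent of $x_0$.*

*Proof.* Write $A_n=a(x_n)$. Telescoping (2.2) gives, for every $h\ge1$,
$$\kappa\sum_{n\ge0}\|A_{n+h}-A_n\|^2\le\|x_h-x_0\|^2.\tag{3.1}$$

(i) Take $h=1$ in (3.1). The growth bound follows because, for $n\ge l$,
$$\|A_n-A_l\|^2\le n\sum_{j\ge l}\|A_{j+1}-A_j\|^2.$$

(ii) Apply Lemma 2.4 with $c=x_0$ and sum (2.3) along the orbit:
$$\|x_n-x_0\|^2+\frac\kappa2\sum_{j<n}\|A_j-b\|^2\le Kn.\tag{3.2}$$
Fix $n\ge1$ and put $\bar A_h=h^{-1}\sum_{j=n}^{n+h-1}A_j$. By (3.1), (3.2) and the Cauchy–Schwarz inequality,
$$\|\bar A_{2h}-\bar A_h\|\le\frac1{2h}\sum_{j=n}^{n+h-1}\|A_{j+h}-A_j\|\le\frac12\sqrt{K/\kappa}.$$
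For $h\ge n$, (3.2) also gives $\|\bar A_h-b\|^2\le4K/\kappa$. Starting from $\bar A_1=A_n$ and doubling $h$, we find
$$\|A_n-b\|\le\big(2+\tfrac12\lceil\log_2n\rceil\big)\sqrt{K/\kappa}.$$

(iii) By (3.2) and Lemma 2.6, $\|x_n-x_0\|\,\|Rx_n\|$ is bounded. Now apply (2.4).

(iv) Take $b$ from Lemma 2.5. For every $K>0$ and the corresponding $c$, (2.3) gives $\|x_n-c\|^2\le\|x_0-c\|^2+Kn$. Hence $\|x_n\|=o(\sqrt n)$.

Gradients of convex functions are 3-cyclically monotone, so $\|Rx_n\|=O(n^{-1/2})$ by Lemma 2.6. Thus $\|x_n-c\|\,\|Rx_n\|\to0$ for each fixed $c$. By (2.4), $\limsup\eta\|A_n-b\|^2\le K$. Since $K$ is arbitrary, $A_n\to b$. □

Proposition 2.1 transfers these conclusions to the system.

**Corollary 3.1.** *Along (1.2), the gaps have square-summable increments, and $\|q(x_n)\|=o(\sqrt n)$. If (1.1) is separately solvable, then $\|q(x_n)\|=O(\log n)$. In that case the gaps are bounded for 3-cyclically monotone data, and they converge strongly for potential data.*

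**Corollary 3.2.** *Let $S_1,\dots,S_m$ be arbitrary nonempty closed convex subsets of $H$. Starting from $z_0\in H$, define $z_{nm+i}=P_{S_i}z_{nm+i-1}$ for $n\ge0$ and $1\le i\le m$. For each $i$, the vectors $z_{nm+i}-z_{nm+i-1}$ converge strongly as $n\to\infty$, to a limit independent of $z_0$.*

*Proof.* Apply Theorem 3.1(iv) with $C_i=H$ and $\varphi_i=\frac12\operatorname{dist}(\cdot,S_i)^2\ge0$. □

Regular anchoring removes the logarithm.

**Theorem 3.2.** *Let (1.1) be separately solvable. Let $\{x_n\}$ be generated by (1.3), where $\alpha_n>0$ and*
$$\limsup_{n\to\infty}\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|<1-\beta.\tag{3.3}$$
*Then $\{q(x_n)\}$ is bounded. For potential data it converges strongly, to the same limit as along (1.2).*

Condition (3.3) holds, for example, for $\alpha_n=(n+1)^{-p}$ with $0<p<1$.

*Proof.* Choose $\theta$ strictly between the two sides of (3.3). Put $\omega=1-\beta-\theta$ and $\gamma_n=(1-\beta_n)\alpha_n$. Condition (3.3) implies $\sum\alpha_n=\infty$. For large $n$, both $\alpha_{n+1}/\alpha_n$ and $\alpha_n/\alpha_{n+1}$ are at most $1+\theta\alpha_n$, and
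$$(1+\theta\alpha_n)(1-\gamma_n)\le1-\omega\alpha_n.$$

Take any $b,c,K,\eta$ supplied by Lemma 2.4 or, for potential data, by Lemma 2.5. By (2.3) and convexity,
$$\|x_{n+1}-c\|^2\le(1-\gamma_n)\|x_n-c\|^2+K+\alpha_n\|u-c\|^2.$$
Multiplying by $\alpha_{n+1}$ and applying Lemma 2.3, we get
$$\limsup_{n\to\infty}\alpha_n\|x_n-c\|^2\le K/\omega.\tag{3.4}$$

Let $W_nx=\alpha_nu+(1-\alpha_n)\Gamma x$ and $e_n=\|x_n-W_nx_n\|$. Since $W_n$ is $(1-\alpha_n)$-Lipschitz,
$$e_{n+1}\le(1-\gamma_n)e_n+|\alpha_{n+1}-\alpha_n|\,\|u-\Gamma x_{n+1}\|\le(1-\gamma_n)e_n+O(\alpha_n^{3/2}).$$
Lemma 2.3, applied to $e_n/\sqrt{\alpha_n}$, gives $e_n=O(\sqrt{\alpha_n})$. Hence
$$\|Rx_n\|\le e_n+\alpha_n\|u-\Gamma x_n\|=O(\sqrt{\alpha_n}).$$
Boundedness now follows from (2.4) and (3.4).

For potential data, $K$ in (3.4) is arbitrary, so $\sqrt{\alpha_n}\|x_n\|\to0$. Then (2.4) gives $a(x_n)\to b$, as in Theorem 3.1(iv). □

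In the next two theorems we take
$$C=H,\quad G_1=G_2=0,\quad B_1=I-P,\quad B_2=I-T,\quad\mu_i=\nu_i=1,\tag{3.5}$$
where $P$ is an orthogonal projection and $T$ is firmly nonexpansive. Then $U_1=P$ and $U_2=T$. These examples therefore belong to the smaller class of [13].

The first shows that, up to one extra coordinate tending to zero, square-summability of the increments is the only restriction on the gaps.

**Theorem 3.3.** *Let $\{w_n\}$ be a sequence in a Hilbert space $E$ with $\sum\|w_{n+1}-w_n\|^2<\infty$. There are data (3.5) in $H=\mathbb R\oplus E$ and an orbit of (1.2) such that*
$$q(x_n)=(-\rho_n,w_n),\qquad\rho_n\to0.$$
*In particular, for any positive sequence $\delta_n\to0$, there is such an orbit in $\mathbb R^2$ with $\|q(x_n)\|\ge\delta_n\sqrt n$ for infinitely many $n$.*

*Proof.* Put
$$\varepsilon_j=2^{-j}+\sum_{i\le j}2^{i-j}\|w_{i+1}-w_i\|^2,\qquad\rho_n=\Big(3\sum_{j\ge n}\varepsilon_j\Big)^{1/2}.$$
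The series converges, and $\varepsilon_j\le2\varepsilon_{j+1}$. Hence $\rho_j\le2\rho_{j+1}$, and
$$(\rho_j-\rho_{j+1})\rho_{j+1}=\frac{3\varepsilon_j\rho_{j+1}}{\rho_j+\rho_{j+1}}\ge\varepsilon_j\ge\|w_{j+1}-w_j\|^2.$$

Let $s_n=\sum_{j<n}\rho_j$, $x_n=(s_n,0)$ and $y_n=(s_{n+1},-w_n)$. For $n<l$, the Cauchy–Schwarz inequality gives
$$(\rho_n-\rho_l)(s_{l+1}-s_{n+1})\ge\Big(\sum_{j=n}^{l-1}\sqrt{(\rho_j-\rho_{j+1})\rho_{j+1}}\Big)^2\ge\|w_l-w_n\|^2.$$
This is the hypothesis of Lemma 2.2 for the pairs $(x_n,y_n)$. Let $T$ be the resulting mapping, and let $P$ project onto $\mathbb R\oplus\{0\}$. Then $\Gamma x_n=x_{n+1}$ and $q(x_n)=(-\rho_n,w_n)$.

For the last assertion, choose $1\le n_1<n_2<\cdots$ with $\sum_j\delta_{n_j}<\infty$, and put
$$w_n=\sum_j\delta_{n_j}\min\{n,n_j\}/\sqrt{n_j}.$$
The increments of this sequence have $\ell^2$-norm at most $\sum_j\delta_{n_j}$, and $w_{n_j}\ge\delta_{n_j}\sqrt{n_j}$. □

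**Theorem 3.4.** *There is a separately solvable system of the form (3.5), in a separable Hilbert space, such that the orbit of (1.2) from $x_0=0$ satisfies*
$$\limsup_{n\to\infty}\frac{\|q(x_n)\|}{\log_2n}\ge\frac1{\sqrt8}.\tag{3.6}$$
*For the same system and any $\{\beta_n\}$ with $\beta<1$, there are weights $\alpha_n\to0$ with $\sum\alpha_n=\infty$ such that (3.6) holds along (1.3), with $x_0=u=0$.*

*Proof.* We use the resolvent of the left shift on $L^2(0,\infty)$ to move logarithmic peaks toward the origin. The value at the origin will appear in the gap.

*Step 1: the peaks.* Let $\tau_i(t)=\max\{0,1-2^{-i}|t|\}$. For $j\ge1$, put
$$N_j=2^{2^j},\qquad I_j=\{i\in\mathbb N:2^{j-1}<i\le2^j\},\qquad F_j(t)=\sum_{i\in I_j}\tau_i(t-N_j).$$
Each $F_j$ is Lipschitz and vanishes outside $(0,2N_j)$. Moreover, $\sum_j(\|F_j'\|_2+\|F_j'\|_\infty)<\infty$. We claim that
$$\sum_j\Big|\int_0^\infty F_j'(t+z)F_j(t)\,dt\Big|\le50,\quad\forall z\ge0.\tag{3.7}$$

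The $j$-th integral equals $\sum_{i,l\in I_j}(\tau_i*\tau_l)'(z)$. Let $i\le l$. The function $(\tau_i*\tau_l)'$ is odd and vanishes for $z\ge2^{l+1}$. It is bounded by $\|\tau_i\|_1\|\tau_l'\|_\infty=2^{i-l}$, and its Lipschitz constant is at most $\|\tau_i'\|_1\|\tau_l'\|_\infty=2^{1-l}$. Therefore
$$|(\tau_i*\tau_l)'(z)|\le2^{-l}\min\{2^i,2z\}\le2^{-l}\sqrt{2^{i+1}z}.$$
Since the sets $I_j$ are disjoint, the left side of (3.7) is at most
$$2\sum_{l:\,2^{l+1}>z}\ \sum_{i\le l}2^{-l}\sqrt{2^{i+1}z}\le\frac4{(1-2^{-1/2})^2}<50.$$

*Step 2: the system.* Let $X$ be the Hilbert sum of countably many copies of $L^2(0,\infty)$. For a random variable $Z\ge0$ with finite mean, define
$$F_j^Z(t)=\mathbb EF_j(t+Z),\qquad\xi(Z)=(F_j^Z-F_j)_j,\qquad w(Z)=\big(F_j^Z(0)/\sqrt2\big)_j.$$
We have $\|F_j^Z-F_j\|_2\le\|F_j'\|_2\,\mathbb EZ$ and $|F_j^Z(0)|\le\|F_j'\|_\infty\,\mathbb EZ$. Thus $\xi(Z)\in X$ and $w(Z)\in\ell^2$.

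Let $Z^+$ be the sum of $Z$ and an independent exponential variable of mean 1. Integration by parts gives
$$\xi(Z)-\xi(Z^+)=\big(-(F_j^{Z^+})'\big)_j.$$
Every Lipschitz function $\phi$ on $[0,\infty)$ with bounded support satisfies $\langle-\phi',\phi\rangle=\phi(0)^2/2$. So, for any two such variables $Z$ and $Y$,
$$\big\langle\xi(Z)-\xi(Z^+)-\xi(Y)+\xi(Y^+),\ \xi(Z^+)-\xi(Y^+)\big\rangle=\|w(Z^+)-w(Y^+)\|^2.\tag{3.8}$$
The same identity and (3.7) give
$$\big\langle\xi(Z)-\xi(Z^+),\xi(Z^+)\big\rangle=\|w(Z^+)\|^2+\sum_j\big\langle(F_j^{Z^+})',F_j\big\rangle\ge\|w(Z^+)\|^2-50.\tag{3.9}$$

In $H=X\oplus\ell^2\oplus\mathbb R$, put
$$x(Z)=(\xi(Z),0,0),\qquad y(Z)=(\xi(Z^+),-w(Z^+),-1),\qquad p=(0,0,-51).$$
By (3.8) and (3.9), the pairs $(x(Z),y(Z))$, together with $(p,p)$, satisfy the hypothesis of Lemma 2.2. Let $T$ be the resulting mapping, and let $P$ project onto $X$. Since $Tp=p$ and $P0=0$, the system is separately solvable. Furthermore,
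$$\Gamma x(Z)=x(Z^+),\qquad\|q(x(Z))\|\ge\|w(Z^+)\|.$$

If $\mathbb E|Z^+-N_j|\le4\sqrt{N_j}$, then
$$\|q(x(Z))\|\ge\frac1{\sqrt2}\sum_{i\in I_j}\big(1-2^{2-i}\sqrt{N_j}\big)\ge\frac{2^{j-1}-4}{\sqrt2}=\frac{\log_2N_j-8}{\sqrt8}.\tag{3.10}$$

*Step 3: the iterations.* Along (1.2), $x_n=x(Z_n)$, where $Z_n$ is a sum of $n$ independent exponential variables of mean 1. For $n=N_j-1$, the variable $Z_n^+$ has mean and variance $N_j$. So (3.10) gives (3.6).

The point $x(Z)$ depends affinely on the law of $Z$. Hence, along (1.3), we again have $x_n=x(Z_n)$. Now $Z_0=0$, and $Z_{n+1}$ is chosen, independently of the past, to be $Z_n$, $0$ or $Z_n^+$, with respective probabilities
$$\beta_n,\qquad(1-\beta_n)\alpha_n,\qquad(1-\beta_n)(1-\alpha_n).$$

We define $\{\alpha_n\}$ in stages. Suppose that it is defined for $n<n'$. Choose $j$ with $\sqrt{N_j}\ge n'$, and let $n''$ be the first index with $\sum_{n'\le n<n''}(1-\beta_n)\ge N_j$. Put $\alpha_n=0$ for $n'\le n<n''$.

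Then $Z_{n''}^+-Z_{n'}$ has mean in $[N_j,N_j+2]$ and variance at most $2N_j+4$. Since $\mathbb EZ_{n'}\le n'$,
$$\mathbb E|Z_{n''}^+-N_j|\le n'+2+\sqrt{2N_j+4}\le4\sqrt{N_j}.$$
Thus (3.10) holds at the index $n''$, and $n''=O(N_j)$. Put $\alpha_n=1/n''$ for $n''\le n<2n''$, and begin the next stage at $2n''$. The resulting weights tend to zero, have infinite sum, and give (3.6). □

In particular, (3.3) cannot be omitted from Theorem 3.2. The next example applies to every choice of $\{\alpha_n\}$ and $\{\beta_n\}$ allowed in [12].

**Theorem 3.5.** *For every $k\ge2$, there is a separately solvable system in $\mathbb R^2$ with $k$-cyclically monotone data and the following property. Along every sequence generated by (1.2) or (1.3), the cluster points of $\{q(x_n)\}$ form a nondegenerate segment.*

*Proof.* Let $C=[1,\infty)\times[0,1]$, $B_1=B_2=0$, $\mu_i=\nu_i=1$ and $\varepsilon=1/(2k^5)$. For $z=(s,t)$ and $z'=(s',t')$ in $C$, define
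$$G_1(z,z')=t-t',\qquad G_2(z,z')=\langle Jz,z'-z\rangle,\qquad Jz=\Big(-\frac{\varepsilon t^2}s,\ t+\varepsilon t\sin\log s\Big).$$
The points $(1,1)$ and $(1,0)$ solve the two separate problems. All cyclic sums of $G_1$ vanish.

Consider a cycle $z_j=(s_j,t_j)$, $1\le j\le k$, and put $\delta_j=\log(s_{j+1}/s_j)$. Then $-\sum_jG_2(z_j,z_{j+1})=\Sigma_1+\varepsilon\Sigma_2+\varepsilon\Sigma_3$, where
$$\Sigma_1=\tfrac12\sum_j(t_j-t_{j+1})^2,\quad\Sigma_2=\sum_jt_j^2(e^{\delta_j}-1),\quad\Sigma_3=\sum_j(t_j-t_{j+1})\,t_j\sin\log s_j.$$
Let $t_*=\min t_j$, $Y=\max t_j-t_*$ and $\Theta=\min\{1,\max|\delta_j|\}$. Since $\sum|t_j-t_{j+1}|\ge2Y$, we have $\Sigma_1\ge2Y^2/k$.

As $\sum\delta_j=0$, we have $\sum(e^{\delta_j}-1)=\sum(e^{\delta_j}-1-\delta_j)\ge\Theta^2/3$. Also $e^{\delta_j}-1\ge-\Theta$ and $0\le t_j^2-t_*^2\le2t_*Y+Y^2$. Therefore
$$\Sigma_2\ge t_*^2\Theta^2/3-2kt_*\Theta Y-kY^2.$$
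Finally, $|t_j\sin\log s_j-t_*\sin\log s_1|\le Y+kt_*\Theta$ and $\sum(t_j-t_{j+1})=0$. Hence $\Sigma_3\ge-kY(Y+kt_*\Theta)$. Combining the last two estimates,
$$\Sigma_2+\Sigma_3\ge t_*^2\Theta^2/3-2k^2t_*\Theta Y-2kY^2\ge-(3k^4+2k)Y^2\ge-4k^4Y^2.$$
By the choice of $\varepsilon$, $G_2$ is $k$-cyclically monotone. Repeating points shows that it is monotone, and the rest of Condition A is immediate.

For $(s,t)\in C$, we have $U_1(s,t)=(s,1)$. Also $U_2(s,t)=(\hat s,\hat t)$, where
$$\hat s=s+\frac{\varepsilon\hat t^{\,2}}{\hat s},\qquad\hat t=\frac t{2+\varepsilon\sin\log\hat s}.\tag{3.11}$$
Indeed, the intermediate value theorem gives a solution of (3.11) with $\hat s\in[s,s+\varepsilon]$. It lies in $C$, so it is the resolvent value by Lemma 2.1.

Let $x_n=(s_n,t_n)$ follow (1.3) with $u=(u_1,u_2)$. The case $\alpha_n=\beta_n=0$ is (1.2). From $1-t_{n+1}\le\beta(1-t_n)+\alpha_n$, we get $t_n\to1$. Hence $\hat s_n-s_n\ge\varepsilon/(32s_n)$ for large $n$. Moreover,
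$$s_{n+1}-s_n=(1-\beta_n)\big[(1-\alpha_n)(\hat s_n-s_n)+\alpha_n(u_1-s_n)\big].\tag{3.12}$$

Fix $L>1$. For large $n$, this increment is bounded below by a positive constant whenever $s_n\le L$, and in all cases $s_{n+1}\ge s_n/2$. So $s_n\ge L/2$ eventually. Thus $s_n\to\infty$, and (3.12) gives $s_{n+1}/s_n\to1$.

It follows that $\log\hat s_n$ tends to infinity with increments tending to zero. Every point of $[-1,1]$ is therefore a cluster point of $\sin\log\hat s_n$. By (3.11), the cluster set of $q(x_n)=(s_n-\hat s_n,\,t_n-\hat t_n)$ is
$$\{0\}\times\Big[1-\frac1{2-\varepsilon},\ 1-\frac1{2+\varepsilon}\Big].\qquad\square$$

**Remark 3.1.** Potential data alone do not give boundedness. In (3.5), take $H=\mathbb R^2$, $B_1(s,t)=(0,t)$ and $B_2=P_S$, where $S=\{(s,t):t>0,\ s\le-1/t\}$. Both mappings are 1-Lipschitz gradients of convex functions. For $s\ge0$, we have
$$q(s,0)=(-1/t,t),\qquad\Gamma(s,0)=(s+1/t,0),$$
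where $t>0$ solves $t^3=s+1/t$. The orbit of $0$ under (1.2) has $s_n\to\infty$, and so $\|q(x_n)\|\ge s_n^{1/3}\to\infty$.

**Remark 3.2.** Two questions remain open here. We do not know whether a separately solvable system in finite dimension can have unbounded gaps along (1.2). Nor do we know whether (3.3) can be dropped from Theorem 3.2 for potential data.

## References

[1] S. Alwadani, H.H. Bauschke, J.P. Revalski, X. Wang, *The difference vectors for convex sets and a resolution of the geometry conjecture*, Open J. Math. Optim., **2**(2021), Article 5.

[2] S. Alwadani, H.H. Bauschke, X. Wang, *Attouch–Théra duality, generalized cycles, and gap vectors*, SIAM J. Optim., **31**(2021), 1926-1946.

[3] C. Badea, D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, **205**(2016), 133-148.

[4] J.-B. Baillon, R.E. Bruck, S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4**(1978), 1-9.

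[5] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26**(1977), 137-150.

[6] H.H. Bauschke, *The composition of projections onto closed convex sets in Hilbert space is asymptotically regular*, Proc. Amer. Math. Soc., **131**(2003), 141-146.

[7] H.H. Bauschke, J.M. Borwein, *Dykstra's alternating projection algorithm for two sets*, J. Approx. Theory, **79**(1994), 418-443.

[8] H.H. Bauschke, J.M. Borwein, A.S. Lewis, *The method of cyclic projections for closed convex sets in Hilbert space*, Contemp. Math., **204**(1997), 1-38.

[9] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[10] H.H. Bauschke, P.L. Combettes, S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal., **60**(2005), 283-301.

[11] H.H. Bauschke, W.M. Moursi, *On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings*, Found. Comput. Math., **20**(2020), 1653-1666.

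[12] L.-C. Ceng, Q.H. Ansari, S. Schaible, J.-C. Yao, *Iterative methods for generalized equilibrium problems, systems of general generalized equilibrium problems and fixed point problems for nonexpansive mappings in Hilbert spaces*, Fixed Point Theory, **12**(2011), No. 2, 293-308.

[13] L.-C. Ceng, C.Y. Wang, J.-C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., **67**(2008), 375-390.

[14] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[15] U. Kohlenbach, *A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space*, Found. Comput. Math., **19**(2019), 83-99.

[16] L. Leuştean, P. Pinto, *Rates of asymptotic regularity for the alternating Halpern-Mann iteration*, arXiv:2206.02226.

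[17] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.
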